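# The Semi Local Rule of the Monopolist Game: Threshold, Failure Probability, and Optimality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Domingo, Watanabe and Yamazaki introduced the monopolist game as a model of Hebbian self-organization. They left open whether a monopolist is likely to emerge under their semi local rule, which only caps the total weight. We settle this question for $n\ge3$ players with unit decay, growth rate $c$, and initial weight $I$ above an absolute constant. The probability of monopoly tends to one if and only if $I\min(1,c/n-1)\to\infty$. For an explicit parameter $x$, the failure probability is $\exp(-x/2+O(1+\sqrt x))$. When $c/n$ is bounded, its exact order is $(1+x)e^{-x/2}$, uniformly in $n$. For $c=o(nI)$, the exponent cannot be improved by any rule that keeps the cap and the decay and fixes a prize of at most $c$ before the winner is drawn. For large $x$, the game takes $\Theta(nI^2)$ steps on average, however large $c$ is.

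## 1. Introduction

How weak may a constraint be and still make a neuron choose? In von der Malsburg's model of orientation selectivity [8], synapses grow by a Hebb rule and are then rescaled to a fixed total. Domingo, Watanabe and Yamazaki [4] abstracted this process as the *monopolist game*. Each orientation is a player, a stimulus is a win for a random player, and selectivity means that one player is left with a large weight. They proved that a monopolist emerges with probability one if the total weight is conserved.

They also proposed a weaker constraint, the *semi local rule*. Here all players decay at a constant rate, and only the winner needs to know the total weight. Their experiments suggested that the probability $P_*$ of monopoly is large when the growth rate $c$ is large enough, but they could not prove it. As evidence they compared two expected times, assuming $c\ge2n$ and an initial weight $I\ge(\ln6)n(n-2)$. Their bound on the length of the game is exponential in $I$.

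Amano, Tromp, Vitányi and Watanabe [1] and Bach [3] later bounded the length of the game with conserved total weight. In that game the survivor is automatically a monopolist. We know of no later bound on $P_*$ for the semi local rule.

In this paper we prove the statement suggested in [4] and find how far it can be pushed. The assumption that $I$ grows with $n$ is unnecessary, and the threshold for $c$ is $n$, with a window of width $n/I$. For $c=2n$ the failure probability is $O(Ie^{-0.398I})$ for every $n\ge3$. Our main results are lower bounds on the failure probability. One matches the upper bound up to a constant factor when $c/n$ is bounded and $I$ is above an absolute constant. Another applies to all capped rules with small prizes that do not discriminate between possible winners, even if they use the whole history of the game.

Several of our tools are classical. Sums of squares are standard in multiplayer ruin problems (see [9]), the exponential change of measure is that of Cramér and Lundberg (see [2]), and Lemma A.5 is an averaged form of the reflection principle [6]. The proofs are given in the Appendix.

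## 2. Monopolist Game and Semi Local Rule

**The Game.** Let $n\ge3$, $I\ge1$ and $c\ge1$ be integers, and put $W=nI$. Each of $n$ players starts with weight $I$. A player is *live* while his weight is positive. After $t$ steps, let $w_i(t)$ be the weights, $k_t$ the number of live players, and
$$D_t=W-\sum_iw_i(t)$$
the *deficit*. In the next step a winner is drawn uniformly from all $n$ players. If he is live, he receives a *prize* $g_t$. Every live player, including the winner, pays 1.

The game ends at the first time $T$ with $k_T\le1$. As in [4], a *monopolist* is a survivor with weight at least $W/2$ at that time. Thus the game *fails* exactly when $D_T>W/2$, which has probability $1-P_*$.

**Updating Rules.** The *semi local rule* of [4] is $g_t=\min(c,D_t)$. More generally, an *impartial rule* chooses an integer
$$0\le g_t\le\min(c,D_t)$$
as an arbitrary function of the first $t$ winners. Such a rule may use all the weights, but it names the prize before the winner is drawn. Bounds for all impartial rules extend to randomized ones by averaging.

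**Notations.** Put $q=2/n$ and
$$m_g(\beta)=e^{2\beta}\bigl(1-q+qe^{-\beta g}\bigr).$$
This is the moment generating function of one step of the deficit when two players are left and the prize is $g$. The function $m_c$ is convex, with $m_c(0)=1$ and $m_c'(0)=2(1-c/n)$. For $c>n$, let $\gamma$ be the positive root of $m_c(\gamma)=1$. For $c\le n$, let $\gamma=0$. Our basic parameter is
$$x=\gamma W.$$
We write $A\lesssim B$ if $A\le CB$ for an absolute constant $C$, and $A\asymp B$ if this holds in both directions. For $c>n$ we have (see the Appendix)
$$\gamma n\le3,\qquad \gamma n\asymp\min(1,c/n-1).\tag{1}$$
Hence $x\asymp I\min(1,c/n-1)$ in that case.

## 3. Importance of Growth Rate

**Semi Local Rule.** We first determine the exponent of the failure probability for all growth rates.

**Theorem 3.1.** *There is an absolute constant $I_0$ such that, under the semi local rule, for all $n\ge3$, $c\ge1$ and $I\ge I_0$,*
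$$e^{-x/2-12\sqrt x}\ \lesssim\ 1-P_*\ \lesssim\ (1+x^2)e^{-x/2}.$$
*The upper bound holds for all $I\ge1$.*

By (1), along any sequence of games with $I\ge I_0$,
$$P_*\to1\quad\Longleftrightarrow\quad I\min(1,c/n-1)\to\infty .$$
In particular, for $c\ge2n$ an initial weight independent of $n$ makes $P_*$ as close to one as we like.

The upper bound estimates the probability that the total weight is ever halved. This is not the same as failure, because the total usually recovers before the game ends. The next theorem accounts for the difference.

**Theorem 3.2.** *Fix $K>1$. Under the semi local rule, for all $n\ge3$, $c\le Kn$ and $I\ge I_0$,*
$$1-P_*\ \asymp\ (1+x)\,e^{-x/2},$$
*with constants depending only on $K$.*

Roughly, the deficit makes $x^2$ excursions, and each reaches $W/2$ with probability about $e^{-x/2}$. For such an excursion to end the game, the gap between the last two players must lie in a narrow window, which has probability about $1/x$. For $c=2n$ we have $0.796I\le x\le3I$, which gives the bound quoted in the Introduction. We do not determine the factor in front of $e^{-x/2}$ when $c/n$ is unbounded.

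**Impartial Rules.** One might hope to do better by withholding prizes at suitable moments. For small prizes this improves neither the threshold nor the exponent.

**Theorem 3.3.** *There is an absolute constant $\delta>0$ such that every impartial rule with $n\ge3$ and $c\le\delta W$ satisfies*
$$1-P_*\ \gtrsim\ e^{-x/2-\gamma c-11\sqrt x}.$$

If $x$ is bounded, all these rules fail with probability bounded away from zero. If $x\to\infty$ and $c=o(W)$, the bound is $e^{-(1/2+o(1))x}$, which the semi local rule attains.

Some restriction on $c$ is necessary. Suppose $c\ge W/2$ and $I\ge2$. Pay nothing for $\lceil I/2\rceil$ steps, pay $\lceil W/2\rceil$ once, and never pay again. This impartial rule has $P_*=1$.

## 4. Efficiency Analysis

The exponential bound of [4] on the length of the game can be replaced by a quadratic one. For large $x$ the quadratic bound is tight, so further increases of the growth rate save at most a constant factor in time.

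**Theorem 4.1.** *Every impartial rule satisfies $\mathrm E[T]\le nI(I+1)$. Under the semi local rule, if $x$ exceeds an absolute constant, then $\mathrm E[T]\asymp nI^2$.*

## Appendix

We write $\Delta$ for the increment in one step; one-step expectations are conditional on the past. For $c>n$, put $\rho=c/n$ and $\ell=1/\gamma$, so that $W=x\ell$. For a pair of players, $G$ denotes the difference of their weights and $|G|$ their *gap*. If they are the last two players, the final total weight is $|G_T|$.

We use two known facts.

**Fact 1** (Lorden [7]). *Consider a random walk from 0 with i.i.d. steps $X$, where $\mathrm EX>0$. Its expected overshoot on first exceeding any nonnegative level is at most $\mathrm E[X^2]/\mathrm EX$.*

**Fact 2.** *Fix a nonzero orthogonal projection $\Pi$ of $\mathbb R^k$, a continuous path $f$ in its range with $f(0)=0$, and $\eta,\bar v>0$. There are $\delta',p'>0$ with the following property. Let $Z$ be a martingale from 0 whose increments have norm at most $\delta'$ and conditional covariances $v_t\Pi$, where $\sum v_t=\infty$. Then, with probability at least $p'$,*
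$$\Bigl\|Z_t-f\Bigl(\sum_{s<t}v_s\Bigr)\Bigr\|_\infty\le\eta$$
*up to and including the first time that $\sum_{s<t}v_s\ge\bar v$.*

Indeed, parametrize $Z$ by the clock $\sum v_s$. By the martingale invariance principle [5, Theorem 7.1.4], any sequence of such martingales with $\delta'\to0$ converges to Brownian motion with covariance $\Pi$. That motion stays in an open tube around $f$ with positive probability.

### Section 2

**Proof of (1).** From $e^{2\gamma}(1-q)\le1$ we get $\gamma\le1/(n-2)\le3/n$. Put $\theta=\gamma n$ and $\varphi(u)=(1-e^{-u})/u$. The equation for $\gamma$ reads
$$\rho\,\varphi(\rho\theta)=\varphi(q\theta).$$
On $[0,6]$, the function $-(\ln\varphi)'$ lies between two positive constants. So for $1<\rho\le2$ we have $\ln\rho\asymp(\rho-q)\theta\asymp\theta$. For $\rho\ge2$, use that $\theta$ increases with $\rho$. Finally, for $\rho=2$ the equation gives $1-e^{-2\theta}\le\theta$, and hence $\theta\ge0.796$. ∎

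### Section 3

**Lemma A.1.** *Under every impartial rule,*
$$\mathrm E\sum_{t<T}\frac{k_tg_t^2}{n}\le2W^2,\qquad \mathrm E\sum_{t<T}k_t\le2W+\frac{2W^2}{n}\le\frac{4W^2}n .$$

**Proof.** Let $S=\sum w_i$ and
$$\Phi=\sum_iw_i^2+\frac{W^2-S^2}{\max(k,1)}\in[0,W^2].$$
Split each step into the payments and the removal of bankrupt players. The payments raise $\Phi$ by $(k-1)g^2/n$ in expectation, and removals do not lower it. Since $k\le2(k-1)$ before $T$, the first bound follows.

Next, $\mathrm E\Delta D=k-kg/n$. Thus $(1-g/n)^2\ge0$ gives
$$k\le2\,\mathrm E\Delta D+kg^2/n^2.\tag{2}$$
Sum this and use $D\le W$. ∎

An *upcrossing of level $d$* is completed when $D$ first reaches $[d,\infty)$, and again whenever it does so after an intervening visit to $[0,d-\ell]$. Let $U_d$ count the upcrossings completed by time $T$.

**Lemma A.2.** *Under the semi local rule with $c>n$, a step with $k\ge2$ live players satisfies*
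$$\mathrm E\,\Delta\cosh(\gamma D)\lesssim\gamma^2nk.\tag{3}$$
*For $d\ge\ell$, we have $\Pr\{\max_{t\le T}D_t\ge d\}\le\mathrm EU_d\lesssim(1+x^2)e^{-\gamma d}$.*

**Proof.** Let $Z=k-c\,\mathbf 1\{\text{a live player wins}\}$. The next deficit is $D'=\max(D+Z,k)$. The function $k\mapsto\ln\mathrm Ee^{\gamma Z}$ is concave and vanishes at 0 and 2. Hence $\mathrm Ee^{\gamma Z}\le1$ for $k\ge2$.

If $c\ge2n$, then
$$\mathrm Ee^{\gamma D'}\le e^{\gamma D}+e^3k/n,\qquad \mathrm Ee^{-\gamma D'}\le e^{-\gamma D}+k/n,$$
and $k/n\lesssim\gamma^2nk$ by (1).

If $c<2n$, then $D'\ne D+Z$ has probability at most $k/n$. On that event,
$$\cosh\gamma D'-\cosh\gamma(D+Z)\le\cosh(\gamma k)-1\lesssim\gamma^2n^2 .$$
Moreover $|\gamma Z|\le6$, $\mathrm EZ^2\le5nk$, and $-\mathrm EZ=k(\rho-1)\lesssim\gamma nk$. So $\mathrm Ee^{-\gamma Z}-1\le C\gamma^2nk$. This proves (3).

By Lemma A.1, the expected sum of the right-hand sides of (3) is $O(x^2)$. Put $a=\cosh\gamma(d-\ell)$ and $a'=\cosh\gamma d$, so that $a'-a\asymp e^{\gamma d}$. Optional stopping gives $\Pr\{U_d\ge1\}\lesssim(1+x^2)/a'$.

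Now add the increments of $\cosh\gamma D$ over all attempted upcrossings, the first of which starts at time 0. A completed attempt contributes at least $a'-a$. An attempt cut off by $T$ contributes at least $-a$, and at least 0 if it is the first. Therefore
$$(a'-a)\,\mathrm EU_d\le Cx^2+a\Pr\{U_d\ge1\}\lesssim1+x^2.\qquad∎$$

The lower bounds need the game to come down to two comparable players with a probability independent of $n$. Define the *spread* as the largest difference between live weights if $k\ge2$, and as the largest weight if $k\le1$. Let $\sigma$ be the first time that $k\le2$.

**Lemma A.3.** *There are absolute constants $\delta,p_0,x_0>0$ such that the following hold.*

*(a) Under an impartial rule with all prizes at most $\delta W$, the spread at time $\sigma$ is at most $W/8$ with probability at least $p_0$.*

*(b) Under the semi local rule with $x\ge x_0$, with probability at least $p_0/2$ the spread at time $\sigma$ is at most $W/8$ and $\max_{t\le T}D_t\le W/\sqrt x$.*

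**Proof.** (a) Let $N$ be a large constant. We first run the game while $k>N$. For live players put $u_i=w_i-S/k$, and let $\Psi=\sum(u_i^+)^3$.

The payments change $u_i$ by at most $\delta W$, with mean 0 and variance at most $g^2/n$. By Taylor's formula and $\sum u_i^+\le W$, they raise $\Psi$ in expectation by at most
$$3(W+k\delta W)\,g^2/n\le3W(1/N+\delta)\,kg^2/n .$$
Removals raise $S/k$, so they do not raise $\Psi$.

Consider the moment just before the removal that makes $k\le N$. By Lemma A.1, $\mathrm E\Psi\le6(1/N+\delta)W^3$ at that moment, and every weight is at most $W/N+\Psi^{1/3}$. For $N$ large and $\delta$ small, all weights are therefore at most $W/16$ with probability at least $1/2$. If $n\le N$, this phase is empty and the spread is 0.

Divide the remaining time before $\sigma$ into at most $N$ stages, each ending at the next bankruptcy. Consider a stage with $3\le k\le N$ players. Let $j$ be a poorest player at its start, and let $X_i$ be the total prize received by $i$ since then. Put $\eta=1/(16N)$.

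Let $\Pi$ project $\mathbb R^k$ onto the vectors with sum zero. Then $\Pi X/W$ is a martingale with conditional covariances $g^2\Pi/(nW^2)$. Extend it past the end of the stage by using prize $\delta W$ forever. Apply Fact 2 with $f(v)=-2v\,\Pi e_j$, $\bar v=1$, and tolerance $\eta/2$.

On the resulting event the stage ends before the clock reaches 1, since otherwise two weights would differ by more than $W$. Hence, with probability at least an absolute $p_1>0$, at the end of the stage
$$|X_i-X_{i'}|\le\eta W,\qquad X_j-X_i\le\eta W\qquad(i,i'\ne j).$$
If only $j$ goes bankrupt, at least two players remain and the spread has grown by at most $\eta W$. If another player goes bankrupt, comparison with him shows that every weight is at most the old spread plus $\eta W$.

So with probability at least $p_0=p_1^N/2$, the spread at $\sigma$ is at most $W/16+N\eta W=W/8$.

(b) Let $h=W/\sqrt x\le\delta W$, and apply (a) to the rule $\min(c,\lfloor h\rfloor,D)$. Its run coincides with the semi local run unless the latter has $\max D>h$. By Lemma A.2 this has probability $O(x^2e^{-\sqrt x})\le p_0/2$. ∎

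**Lemma A.4.** *Let $\beta\ge\gamma$ and $\beta W\ge768$. Put $r=\sqrt{12W/\beta}\le W/8$ and $z=W/2-2r$. Suppose that exactly two players are live and their gap lies in $[z-h,z]$, where $h\ge0$. Then any impartial rule fails with conditional probability at least*
$$\tfrac12\exp\bigl(-\beta W/2-\beta h-11\sqrt{\beta W}\bigr).$$

**Proof.** Restart time at this state. Define a measure $Q$ by multiplying the probability of each outcome of a step by $e^{\beta\Delta D}/m_g(\beta)$. Since $m_g(\beta)\ge m_c(\beta)\ge1$, we have $d\Pr/dQ\ge e^{-\beta D_T}$ at time $T$. Under $Q$ the two players are still equally likely to win, so $G$ is a martingale.

Let $\psi=\ln m_g$, and let $\pi_s$ be the probability that a live player wins under the tilt with parameter $s$. For $0\le s\le\beta$ we have $\pi_\beta\le\pi_s\le2/3$. Thus $\psi''(s)=g^2\pi_s(1-\pi_s)\ge g^2\pi_\beta/3$, and
$$\beta\,\mathrm E_Q\Delta D\ \ge\ \beta\psi'(\beta)-\psi(\beta)=\int_0^\beta s\psi''(s)\,ds\ \ge\ \frac{\beta^2}6\operatorname{Var}_Q(\Delta G).\tag{4}$$
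In particular $\mathrm E_Q\Delta D>0$ for each of the finitely many prizes, so $T$ is finite under $Q$.

Summing (4) gives $\mathrm E_Q(G_T-G_0)^2\le6W/\beta$. Hence $Q\{|G_T-G_0|\le r\}\ge1/2$. On this event $|G_T|<W/2$, so the game fails, and $D_T\le W/2+h+3r$. Finally, $3\beta r\le11\sqrt{\beta W}$. ∎

**Proof of Theorem 3.3.** Take $\beta=\max(\gamma,768/W)$ and $h=c$, and let $z\in[W/4,W/2)$ be as in Lemma A.4.

Suppose that the spread at $\sigma$ is at most $W/8$. If $k_\sigma\le1$, the game has failed. Otherwise the gap moves by at most $h$ per step. So either the game ends with gap at most $z$, and fails, or it reaches a state with two live players and gap in $[z-h,z]$. Now apply Lemmas A.3(a) and A.4, noting that $\beta c\le\gamma c+768\delta$. ∎

**Proof of Theorem 3.1.** The upper bound is trivial for $x\le2$. Otherwise it is Lemma A.2 with $d=W/2$.

For the lower bound, we may assume $x_0\ge768$. If $x\ge x_0$, repeat the preceding proof with Lemma A.3(b), $\beta=\gamma$ and $h=W/\sqrt x$. On the event of that lemma all prizes are at most $h$, and $\gamma h=\sqrt x$.

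If $x<x_0$ and $I_0$ is large, then (1) gives $c<2n\le\delta W$. So Theorem 3.3 applies, with $\gamma c\le6$. ∎

For Theorem 3.2 we need a weak form of unimodality for killed walks with unequal steps.

**Lemma A.5.** *Let $G_s=G_0+\sum_{j\le s}\varepsilon_ja_j$ for $s\le t$, with fixed $a_j\in[0,c]$ and independent uniform signs $\varepsilon_j$. Fix numbers $R_0,\dots,R_t$. Let $A$ be the event that $|G_s|<R_s$ for all $s\le t$, and let $\bar A$ be the same event with equality allowed at $s=t$.*

*(a) If $G_0=0$, $y>c$ and $L\ge0$, then*
$$\Pr\{\bar A,\ G_t\in[y,y+L]\}\le\frac{L/2+c}{y-c}\,\Pr\{A\}.$$

*(b) If all $R_s$ equal $R>0$, $y\ge\max(c,G_0)$ and $L\ge4c$, then*
$$\Pr\{A,\ G_t\in(y,y+L]\}\ge\frac L{4R}\,\Pr\{A,\ G_t>y+L\}.$$

**Proof.** Take a sign sequence in $\bar A$ and a real level $a$ with $\max(c,G_0)\le a<G_t$. Let $\lambda$ be the last index with $G_\lambda\le a$. Then $G_\lambda>a-c\ge0$. Flip all signs after $\lambda$, call the new path $G'$, and put $a'=2G_\lambda-a$.

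For $s>\lambda$ we have $G'_s=2G_\lambda-G_s$. So $|G'_s|<G_s$, and the new path lies in $A$. Also, $\lambda$ is the last index with $G'_\lambda\ge a'$. The map $(\varepsilon,a)\mapsto(\varepsilon',a')$ is therefore injective. It is piecewise an isometry in $a$, so it preserves the product of probability and Lebesgue measure. It satisfies
$$G_t+G'_t=a+a',\qquad a-2c<a'\le a .$$

For (a), take $G_t\in[y,y+L]$ and $a\in[c,y)$. Given the new path, $2a'$ lies in $(y+G'_t-2c,\ y+L+G'_t]$. So $a'$ is confined to an interval of length $L/2+c$. Compare the measures of the domain and the image.

For (b), take paths in $A$ with $G_t>y+L$, and levels with $2a-G_t\in[y+2c,y+L]$. These levels are admissible and fill an interval of length at least $L/4$. In the image, $G'_t\in(y,y+L]$ and $a'\in(0,R)$. ∎

**Proof of Theorem 3.2.** In this proof constants may depend on $K$. By Theorem 3.1 we may assume that $x$ is large. From (1),
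$$c\lesssim\ell,\qquad \frac{c^2}{c-n}\lesssim\ell.\tag{5}$$

For a pair of players, the *pooled game* is the semi local game in which these two remain live forever, even with nonpositive weights. It agrees with the real game up to and including the first bankruptcy in the pair. Let $\mathcal U$ be the sequence of winners with the two players identified.

In the pooled game, $\mathcal U$ determines the deficits, the prizes, the other weights, and the total weight $R_t$ of the pair. Given $\mathcal U$, the process $G$ is a walk as in Lemma A.5. Both weights are positive exactly when $|G_t|<R_t$.

*Upper bound.* By Lemma A.2, $\Pr\{D_T>0.6W\}\lesssim e^{-x/2}$. By summing a geometric series, it suffices to prove
$$\Pr\{d\le D_T<d+\ell\}\lesssim xe^{-\gamma d}\qquad(W/2\le d\le0.6W).\tag{6}$$

Fix a pair $\pi$. Call a time in its pooled game *marked* if all other players are bankrupt and $D\in[d,d+\ell)$. Let $s_1$ be the first marked time. Let $u_j$ be the first time after $s_j$ with $D\le d-\ell$, and let $s_{j+1}$ be the first marked time after $u_j$. These are stopping times determined by $\mathcal U$.

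Let $A_{\pi,j}$ and $\bar A_{\pi,j}$ be the events of Lemma A.5 with $t=s_j$, including the requirement $s_j<\infty$. On $A_{\pi,j}$, exactly the pair $\pi$ is live in the real game at time $s_j$, and $U_d\ge j$. Events belonging to different pairs are disjoint. Hence
$$\sum_{\pi,j}\Pr\{A_{\pi,j}\}\le\mathrm EU_d\lesssim x^2e^{-\gamma d}.\tag{7}$$

Suppose that $d\le D_T<d+\ell$. Let $\pi$ consist of the survivor and a player who goes bankrupt at $T$. Then $T$ is marked, so $s_j\le T<u_j$ for some $j$. For this $j$, the event $\bar A_{\pi,j}$ holds and $|G_T|>W-d-\ell$.

Between $s_j$ and $u_j$ the prize is $c$ and the deficit has drift $-2(\rho-1)$. The expected length of this period is at most $(2\ell+c)/(2(\rho-1))$. The variance of $G$ is $2c^2/n$ per step, so its total variance is $O(\ell^2)$ by (5). By Kolmogorov's inequality, given the past at $s_j$, the gap exceeds $W-d-\ell$ before $u_j$ with probability
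$$\lesssim\min(1,\ell^2/\zeta^2),\qquad \zeta=(W-d-\ell-|G_{s_j}|)^+.$$

On $\bar A_{\pi,j}$ we have $|G_{s_j}|\le W-d$. Cut $[W/8,W-d]$, starting from the top, into intervals of length at most $\ell$. By Lemma A.5(a) given $\mathcal U$, and by symmetry, $\bar A_{\pi,j}$ occurs with $|G_{s_j}|$ in a given interval with probability $O(\Pr\{A_{\pi,j}\}/x)$. For the $i$th interval, the last display is $O(1/i^2)$.

If instead $|G_{s_j}|<W/8$, then $A_{\pi,j}$ holds and the last display is $O(1/x^2)$. So $(\pi,j)$ contributes $O(\Pr\{A_{\pi,j}\}/x)$ in all. With (7), this proves (6).

*Lower bound.* By Lemma A.3(b), with probability at least $p_0/2$ the state at $\sigma$ has spread at most $W/8$ and deficit at most $W/20$. Exactly two players are then live. Restart time there, name the players so that $0\le G_0=w_1-w_2\le W/8$, and consider their pooled game.

Put $b=\lceil120\ell\rceil+2c\asymp\ell$. A *reset* is a step in which one of the two wins while $D\le c$; it leaves $D=2$. A *cycle* starts at a reset, waits for the first time that $D\ge b$, and ends at the next reset after that. We call this first time its *launch*. Let $V_t$ be the sum of the squares of the prizes paid by time $t$.

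*Step 1: there are many launches.* Until a reset, the deficit follows a walk with drift $-2(\rho-1)$. Optional stopping and (5) show that, from deficit $D$, the expected growth of $V$ up to the next reset is $O((D+c)\ell)$.

The function $H(D)=e^{\gamma D}-\gamma e^{-\gamma c}D$ increases on $[-c,\infty)$. The next deficit is at least $D+Z\ge-c$, with $Z$ as in Lemma A.2, and $\mathrm Ee^{\gamma Z}=1$. So $H$ has drift at least $2\gamma e^{-\gamma c}(\rho-1)$. Since $H$ is $O(1)$ on $[0,b+1]$, the expected wait for a launch is $O(\ell/(\rho-1))$. By (5), a cycle therefore adds $O(\ell^2)$ to $V$ in expectation.

Stop when $D>W/10$ or $V>3W^2$. By (2) this takes $O(W^2/n)$ steps in expectation. By (3), the probability of stopping with $D>W/10$ is $O((e^{x/20}+x^2)e^{-x/10})$, which is less than $1/4$.

Consider the first time that $V\ge W^2$, and suppose that $D\le W/10$ then. Completing the current cycle and $\lfloor\eta x^2\rfloor$ further cycles adds $O(W\ell+\eta x^2\ell^2)$ to $V$ in expectation. For a small constant $\eta>0$ this is at most $W^2/10$.

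Call a launch *good* if $V\in[W^2,3W^2]$ at that time and $D\le W/10$ up to that time. Markov's inequality now shows that the expected number of good launches is $\gtrsim x^2$.

*Step 2: the weight at a launch is well spread.* Condition on $\mathcal U$, and let $s$ be a good launch. Apply Fact 2 in dimension one to $(G-G_0)/W$, with $f(v)=0.7\min(v,1)$, $\bar v=4$ and tolerance $0.01$. With probability $\gtrsim1$, we have $|G|<0.85W$ up to $s$ and $G_s\ge0.69W$. The first condition keeps both players live, since $R_t\ge0.9W$.

A *cell* is an interval $[mb,(m+1)b)\subset[0.2W,0.3W]$ with $m$ an integer. The condition that $w_2(s)$ lies in a given cell puts $G_s$ in an interval of length $2b\ge4c$ inside $[0.3W,0.6W]$. By Lemma A.5(b), for every cell,
$$\Pr\{T>s,\ w_2(s)\text{ is in the cell}\mid\mathcal U\}\gtrsim1/x.\tag{8}$$

*Step 3: failure after a launch.* Until the next reset, the two players follow a free walk with constant prize $c$. Let $Q$ be the tilt of this walk from Lemma A.4 with $\beta=\gamma$. Let $\Lambda$ be their total net loss since the launch. Since $m_c(\gamma)=1$, we have $d\Pr/dQ=e^{-\gamma\Lambda}$.

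Let $\tau_y$ be the first time that player 2 has a net loss of $y$, and let $\Gamma_y$ be the change in $G$ by then. His loss grows by at most 1 per step and has $Q$-drift $\frac12\mathrm E_Q\Delta D>0$. By Wald's identities and (4), $(\Gamma_y)$ is a mean zero random walk under $Q$, with variance at most $12\ell$ per step. At time $\tau_y$ we have $\Lambda=2y-\Gamma_y$.

Let $M$ be the first integer $m\ge0$ with $2mb-\Gamma_{mb}>W/2+b$. Let $F$ be the event that all of the following hold.

1. We always have $\Lambda>c-b$.
2. Up to $\tau_W$, the change in $G$ stays within $\pm W/20$.
3. $2Mb-\Gamma_{Mb}\le W/2+31b$.
4. $|\Gamma_y-\Gamma_{Mb}|\le b$ for $Mb\le y<(M+1)b$.

Condition 1 fails with $Q$-probability at most $e^{-\gamma(b-c)}\le e^{-120}$, because $e^{-\gamma\Lambda}$ is a $Q$-martingale. By Kolmogorov's inequality, conditions 2 and 4 fail with probabilities at most $4800/x$ and $1/10$. Fact 1 bounds the expected overshoot in condition 3 by $(4b^2+12\ell b)/(2b)\le3b$, so that condition fails with probability at most $1/10$. Hence $Q(F)\ge1/2$. Condition 2 also ensures that $[Mb,(M+1)b)$ is a cell.

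Suppose that a good launch finds the real game running, with $w_2=y$ in cell $m$. On $F\cap\{M=m\}$ there is no reset, and player 1 stays ahead. The game therefore ends at $\tau_y$, with
$$W/2<\Lambda\le W/2+34b,$$
and it fails. The event that it ends in this way is determined at time $\tau_y$. So the conditional probability of failing before the next reset is at least $e^{-x/2-34\gamma b}\,Q(F,M=m)$.

These failure events are disjoint for different launches. Sum over cells using (8), and then over good launches using Step 1. This gives
$$1-P_*\gtrsim x^2\cdot x^{-1}\cdot e^{-x/2}\,Q(F)\gtrsim xe^{-x/2}.\qquad∎$$

### Section 4

**Proof of Theorem 4.1.** Since $k_t\ge2$ before $T$, Lemma A.1 gives $\mathrm E[T]\le W+W^2/n=nI(I+1)$.

For the lower bound, let $B$ be the event that at time $\sigma$ the spread is at most $W/8$ and the deficit is at most $W/\sqrt x$. For large $x$, exactly two players are live on $B$. By Lemma A.3(b) and Theorem 3.1, $B$ and monopoly occur together with probability at least $p_0/4$. In that case $|G_T-G_\sigma|\ge3W/8$. Since $G$ is a martingale with variance $2g^2/n$ per step,
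$$\mathrm E\Bigl[\mathbf 1_B\sum_{\sigma\le t<T}g_t^2/n\Bigr]\gtrsim W^2.\tag{9}$$

If $c<4n$, the left side is at most $16n\,\mathrm E[T]$.

If $c\ge4n$, then $g=\min(c,D)$ satisfies $4D\le16n+Dg/n$. With two live players, therefore,
$$\mathrm E\,\Delta(D^2)\le4D+4-2Dg/n\le18n-g^2/n .$$
So the left side of (9) is at most $18n\,\mathrm E[T]+W^2/x$.

In both cases, for large $x$ we obtain $\mathrm E[T]\gtrsim W^2/n=nI^2$. ∎
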